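# A HORSE RACE REDUCTION FOR REPEATED INVESTMENT IN REGULAR FINITE MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor reinvests his fortune in $n$ independent repetitions of a market, complete or not, with finitely many outcomes and investments. The market is assumed regular on an interval of exponents $\gamma<1$: the one-stage optimal policy for the power utility with exponent $\gamma$ is risky and uses the same investments throughout the interval. Over the probability levels corresponding to a compact subinterval, the quantile functions attainable by dynamic policies are determined up to a factor independent of $n$. They are those of a single horse race in which a stake $c$ on horse $i$ returns $z_ic^{\rho_i}$, with $z_i$ and $\rho_i\in[0,1]$ computed from the one-stage problem. Two consequences follow when the interval contains $0$. For every utility whose relative risk aversion stays inside the corresponding range, the $n$-stage problem reduces to one bet on this race, up to a constant factor in capital. Also, the largest attainable median exceeds that of the Kelly system by a factor of order $n^{R^2/2}$, where $R$ is a multiple correlation coefficient.

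## 1. Introduction.

Ferguson and Gilstein [10] solved the one-stage investment problem for a horse race, in which exactly one opportunity pays off. Among the utility functions they treated are

$$U_\gamma(x)=\begin{cases}(x^\gamma-1)/\gamma&\text{for }\gamma\ne0,\\ \log x&\text{for }\gamma=0.\end{cases}\tag{1}$$

For these utilities and independent stages the myopic rule is optimal [9], so their formulas also solve the multistage problem. For other utilities the myopic rule generally fails. We show that the myopic solutions nevertheless determine what an investor can achieve in $n$ stages, up to a constant factor in his capital, and that the answer is again a horse race. We assume independent repetitions of a finite market, and work on a range of $\gamma<1$ over which the myopic rule is risky and uses a fixed set of investments.

In a complete market, Dybvig [6] found the capital needed to attain any given distribution of fortune, and goal problems yield to the Neyman-Pearson lemma (Browne [4], Föllmer and Leukert [11]). In an incomplete market, the corresponding characterizations involve an optimization over all pricing measures (Jouini and Kallal [14], Bernard and Sturm [2]). Over $n$ stages that is itself a control problem.

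Several asymptotic results are known. Breiman [3] showed that the system of Kelly [15] maximizes the probability of exceeding any level, up to an additive error tending to zero. Pham [20] and Hata, Nagai and Sheu [13] obtained the exponential rates of optimal goal and shortfall probabilities from the utilities (1), in diffusion models. Turnpike theorems, such as those of [12], treat a fixed utility that is asymptotically a power. Ethier [7] and Long [18] maximize the median and other quantiles among fixed proportional bets.

Our result is accurate to a bounded factor and treats all the quantiles in its range jointly. At this accuracy, incompleteness appears through one exponent $\rho(\gamma)$, which depends on how much of the variance of the myopic log return can be hedged. If $\rho=1$, as in Kelly's race, the costs of different targets add. If $\rho<1$ is constant, they combine as an $\ell^{1/\rho}$ norm. The same exponent gives the powers of $n$ in the best median and in the best goal and shortfall probabilities. We know of no earlier determination of these powers when $0<\rho<1$.

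Section 2 gives the model and the two theorems. Section 3 applies them to medians and goals and evaluates $\rho$ in several races. The proofs are in Section 4.

## 2. The Equivalent Horse Race.

### 2.1 The One-Stage Quantities.

At each stage an outcome is drawn from a finite set $\Omega$, independently of the past, with fixed positive probabilities. Beforehand, the investor chooses a vector $V\in\mathcal V$, and outcome $\omega$ multiplies his fortune by $V(\omega)$. The set $\mathcal V$ is the convex hull of finitely many nonnegative vectors, the pure investments, and it contains a strictly positive vector. A *policy* chooses $V$ at each stage using the past outcomes and, if desired, independent randomization. The fortune after $n$ stages is $X_n$. By convexity, dividing the capital among several policies is again a policy.

For $\gamma<1$, let $V_\gamma$ maximize $EU_\gamma(V)$ over $\mathcal V$. It is unique by strict concavity, and strictly positive because $U_\gamma'(0+)=\infty$. We call the market *regular* on an open interval $\Gamma\subset(-\infty,1)$ if, for $\gamma\in\Gamma$, the $V_\gamma$ are nonconstant on $\Omega$ and all lie in the relative interior of the same face of $\mathcal V$.

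Kelly's race with a track take and a favorable horse is regular on all of $(-\infty,1)$, by Theorem 1 of [10]. So is any arbitrage-free finite market with cash and a favorable bet in which short sales are limited only by $V\ge0$, since a positive $V_\gamma$ then lies in the relative interior of $\mathcal V$.

Assume regularity on $\Gamma$. Put $\Delta_\gamma=\log V_\gamma$, and define a tilted expectation by

$$H(\gamma)=\log Ee^{\gamma\Delta_\gamma},\qquad E_\gamma Y=E\big[e^{\gamma\Delta_\gamma-H(\gamma)}Y\big].\tag{2}$$

Let

$$\mu=E_\gamma\Delta_\gamma,\qquad \sigma^2=E_\gamma(\Delta_\gamma-\mu)^2,\qquad I=\gamma\mu-H,\qquad \zeta=\operatorname{sgn}(\gamma)\sqrt{2I}.\tag{3}$$

Let $T$ be the linear space parallel to the face. The relative changes $Y/V_\gamma$, $Y\in T$, have $E_\gamma$-mean zero. Let $R^2(\gamma)$ be the fraction of $\sigma^2$ explained by linear regression of $\Delta_\gamma$ on these variables under $E_\gamma$, and set

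$$\rho(\gamma)=\frac{R^2}{1-\gamma+\gamma R^2}\in[0,1].\tag{4}$$

We will see that all these functions are smooth and that $\mu$ and $\zeta$ are strictly increasing. With $\Phi$ the standard normal distribution function, attach to $\gamma$ the probability level

$$s_n(\gamma)=\Phi\big(\sqrt n\,\zeta(\gamma)\big).\tag{5}$$

### 2.2 The Attainable Distributions.

Fix $J=[\gamma_L,\gamma_R]\subset\Gamma$ with $\gamma_L<\gamma_R$. For $i=0,\dots,n$, let $\gamma_i=\gamma_L+i(\gamma_R-\gamma_L)/n$ and

$$s_i=s_n(\gamma_i),\qquad \rho_i=\rho(\gamma_i),\qquad z_i=n^{\rho_i/2}e^{n\mu(\gamma_i)}.\tag{6}$$

A *stake vector* is a vector $\boldsymbol c=(c_0,\dots,c_n)$ with $c_i\ge0$ and $\sum c_i\le1$. We take $0^0=1$. The quantile function of a random variable $X$ is $q_X(s)=\sup\{y:P(X<y)\le s\}$.

**Theorem 1.** *Suppose the market is regular on $\Gamma\supset J$, and $X_0=1$. There is a constant $C$, depending only on the market and $J$, such that the following hold for all $n\ge1$.*

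*A. For every stake vector $\boldsymbol c$ there is a policy with*

$$q_{X_n}(s_i)\ge C^{-1}z_ic_i^{\rho_i}\qquad\text{for }i=0,\dots,n.$$

*B. For every policy there is a stake vector $\boldsymbol c$ with*

$$q_{X_n}(s_i)\le Cz_ic_i^{\rho_i}\qquad\text{for }i=0,\dots,n.$$

The policy in A is constructed without backward induction. It keeps two side funds in fixed myopic policies, and puts the rest in one $V_\gamma$ whose exponent is an explicit function of the time and of a running account.

If $\gamma_L<0<\gamma_R$, the levels from $s_0$ to $s_n$ omit only two tails of exponentially small probability. Nothing is lost by using a grid. Given $\boldsymbol c$, put $c_{-1}=c_{n+1}=0$ and $\tilde c_i=\frac14\big(c_{i-1}+c_i+c_{i+1}+\frac1{n+1}\big)$. Then $\tilde{\boldsymbol c}$ is a stake vector. Since $\mu$ and $\rho$ change by $O(1/n)$ between neighboring points and $\tilde c_i\ge1/(4n+4)$,

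$$z_jc_j^{\rho_j}\le C'z_i\tilde c_i^{\rho_i}\qquad\text{for }|i-j|\le1.\tag{7}$$

### 2.3 General Utility Functions.

Suppose $\gamma_L<0<\gamma_R$. Give the $n+1$ horses the probabilities $p_0=s_1$, $p_i=s_{i+1}-s_i$ for $0<i<n$, and $p_n=1-s_n$. For a utility $U$, with $U(0)=U(0+)$, let $v_n(x)$ be the supremum of $EU(X_n)$ over policies with $X_0=x$. The value of one bet on the race is

$$r_n(x)=\max_{\boldsymbol c}\sum_{i=0}^np_i\,U\big(xz_ic_i^{\rho_i}\big).$$

**Theorem 2.** *Suppose the market is regular on $\Gamma\supset J$ and $\gamma_L<g_-<0<g_+<\gamma_R$. There is a constant $C$ such that*

$$r_n(x/C)\le v_n(x)\le r_n(Cx)$$

*for all $n\ge1$, all $x>0$, and all twice continuously differentiable $U$ on $(0,\infty)$ with $U'>0$ and*

$$1-g_+\le-yU''(y)/U'(y)\le1-g_-\qquad\text{for all }y>0.\tag{8}$$

The constant does not depend on $U$, so the utility may change with the horizon. If the market is regular on $(-\infty,1)$, the theorem covers every such $U$ whose relative risk aversion is bounded and bounded away from zero.

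The problem defining $r_n$ is a separable concave program. Writing $y_i=xz_ic_i^{\rho_i}$, its Karush-Kuhn-Tucker conditions say that $c_i$ is proportional to $p_i\rho_iy_iU'(y_i)$. The proof converts its solution into a policy that, with a fixed multiple of the capital, does at least as well as the optimal policy.

We do not identify the best constants. Nor do we treat exponents at which $V_\gamma$ moves from one face of $\mathcal V$ to another.

## 3. Examples.

Staking everything on one horse solves the problems of the best quantile and of reaching a goal. We write $\asymp$ when a ratio stays bounded and bounded away from zero as $n\to\infty$.

**Corollary.** *Suppose the market is regular on $\Gamma$ and $X_0=1$, and take extrema over all policies.*

*a. Uniformly for $\gamma$ in compact subsets of $\Gamma$,*

$$\sup q_{X_n}(s_n(\gamma))\asymp n^{\rho(\gamma)/2}e^{n\mu(\gamma)}.$$

*In particular, if $0\in\Gamma$, the largest median is of order $n^{R^2(0)/2}e^{n\mu(0)}$.*

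*b. For fixed $\gamma>0$ in $\Gamma$,*

$$\sup P\big(X_n\ge e^{n\mu(\gamma)}\big)\asymp n^{-(1-\gamma\rho(\gamma))/2}e^{-nI(\gamma)}.$$

*For fixed $\gamma<0$ in $\Gamma$, the same expression gives the order of $\inf P(X_n<e^{n\mu(\gamma)})$.*

**Proof.** For a, apply Theorem 1 at the grid points on either side of $\gamma$. For b, put

$$\gamma^\pm=\gamma+\frac{\pm B-\frac12\rho(\gamma)\log n}{n\mu'(\gamma)}$$

with $B$ a large constant. By a, for large $n$ the best quantile at level $s_n(\gamma^+)$ exceeds $e^{n\mu(\gamma)}$, and the best quantile at level $s_n(\gamma^-)$ is below it. Hence $\inf P(X_n<e^{n\mu(\gamma)})$ lies between these two levels. The corresponding normal tails have order $n^{-1/2}e^{-nI(\gamma^\pm)}$. Since $I'=\gamma\mu'$ by (9) below, $nI(\gamma^\pm)=nI(\gamma)-\frac12\gamma\rho\log n+O(1)$. $\square$

For the market consisting of the single investment $V_\gamma$ we have $\rho=0$, and b gives the order $n^{-1/2}e^{-nI}$ of Bahadur and Ranga Rao [1]. Thus dynamic play improves on the quantile of the myopic rule by a factor of order $n^{\rho/2}$.

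Consider next the model of [10], where $V_i=1-\alpha+\alpha c_0+c_iz_i$ in the notation of that paper. Assume $\alpha\sum z_i^{-1}\ne1$, so that $V$ determines the bets. In case A of their Theorem 1, some cash is held. The relative changes are then all the mean-zero variables that are constant on the horses not backed. These include $\Delta_\gamma-\mu$, so $\rho=1$.

In their case B no cash is held, and the relative changes are the mean-zero variables that vanish on the horses not backed. Hence

$$R^2\sigma^2=P_\gamma(\text{a backed horse wins})\operatorname{Var}_\gamma(\Delta_\gamma\mid\text{a backed horse wins}),$$

and $\rho<1$ unless every horse is backed. For the race in their Table 1, with $\alpha=0$ and $\gamma=0.9$, one finds $R^2\approx0.46$ and $\rho\approx0.89$. The power of $n$ in part b is about $-0.10$, against $-0.5$ for the myopic rule.

Finally, let the game be drawn at random and announced before the bet, as in Ferguson [8]. Suppose that each day, with probability $1/2$, an even-money bet with win probability $p\in(1/2,1)$ is offered, and otherwise there is no game. When there is a game, Kelly's log return has mean and variance

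$$g=p\log(2p)+(1-p)\log(2-2p),\qquad v=p(1-p)\log^2\frac p{1-p}.$$

The investor cannot bet on whether there will be a game, and $R^2(0)=v/(v+g^2/2)$.

Table 1. The Best Median Has Order $n^{R^2/2}e^{ng/2}$

| $p$ | .6 | .75 | .9 | .99 | .999 |
|---|---|---|---|---|---|
| $R^2/2$ | .497 | .482 | .433 | .254 | .084 |

Every exponent in $(0,1/2)$ occurs for some $p$. If the game were instead offered on alternate days, the growth rate would be the same, but the exponent would be $1/2$ for every $p$.

## 4. Proofs of Theorems 1 and 2.

Both parts of Theorem 1 come from one construction. Applied to the returns $V_\gamma$, it produces a policy with large quantiles. Applied to the normalized marginal utilities $V_\gamma^{\gamma-1}/EV_\gamma^\gamma$, it produces a pricing process with large quantiles, and this limits every policy. The two bounds meet because the two exponents are $\rho$ and $1-\rho$.

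Several ingredients are borrowed. The pricing processes are the deflators of Kramkov and Schachermayer [16], and the orthogonality of primal and dual perturbations appears in Kramkov and Sîrbu [17]. The rearrangement bound is that of [6]. The level (5) is the leading term of the approximation of Lugannani and Rice [19]. The use of the heat equation below is modeled on the mixtures of Robbins and Siegmund [21] and Cover [5].

### 4.1 Proof of Theorem 1.

Let $\gamma\mapsto\Delta_\gamma\in\mathbb R^\Omega$ be any smooth map on an open interval $\Gamma$, with derivatives denoted by dots. Define $H,E_\gamma,\mu,\sigma,I,\zeta,s_n$ by (2), (3) and (5), and let $\beta=E_\gamma[\Delta\dot\Delta]$. Call the family *stationary* if, throughout $\Gamma$,

$$E_\gamma\dot\Delta=0,\qquad\sigma>0,\qquad\beta\ge0,\qquad\sigma^2+\gamma\beta>0.$$

For such a family, differentiation of $H$, of $\mu$, and of $E[e^{\gamma\Delta}\dot\Delta]=0$ gives

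$$H'=\mu,\qquad H''=\sigma^2+\gamma\beta,\qquad I'=\gamma H'',\qquad E_\gamma[\ddot\Delta+\gamma\dot\Delta^2]=-\beta.\tag{9}$$

Its *exponent* is $\rho=\beta/H''$.

The function $I$ is the relative entropy of the tilted law, so it is positive for $\gamma\ne0$. Put $G=H/\gamma$ and $a=I/\gamma^2$. If $0\in\Gamma$, these extend smoothly with $G(0)=\mu(0)$ and $a(0)=\sigma^2(0)/2$. We have

$$\mu-G=\gamma a,\qquad G'=a,\qquad\gamma a'=H''-2a,\qquad\zeta=\gamma\sqrt{2a},\qquad\zeta'=H''/\sqrt{2a}>0.\tag{10}$$

Identities obtained below by cancelling a factor $\gamma$ hold at $\gamma=0$ by continuity.

**Lemma 1.** *Suppose the market is regular on $\Gamma$.*

*a. The family $\Delta_\gamma=\log V_\gamma$ is stationary, with exponent (4).*

*b. The family $\Delta_t^*=(\gamma-1)\Delta_\gamma-H(\gamma)$, indexed by $t=\gamma/(\gamma-1)$, is stationary. At corresponding points,*

$$\mu^*=I-\mu,\qquad\zeta^*=-\zeta,\qquad\rho^*=1-\rho.$$

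*c. $E[e^{\Delta_t^*}V]\le1$ for every $V\in\mathcal V$.*

**Proof.** Optimality of $V_\gamma$ gives $E[V_\gamma^{\gamma-1}(V-V_\gamma)]\le0$ for $V\in\mathcal V$, which is c. It also gives

$$E[V_\gamma^{\gamma-1}Y]=0\qquad\text{for }Y\in T.\tag{11}$$

The Hessian of $EU_\gamma$ is negative definite, so the implicit function theorem shows that $V_\gamma$ is smooth in $\gamma$. Since $\dot V_\gamma\in T$, we have $\dot\Delta\in T/V_\gamma$ and $E_\gamma\dot\Delta=0$.

Differentiating (11) shows that $\Delta-(1-\gamma)\dot\Delta$ is orthogonal to $T/V_\gamma$ under $E_\gamma$. Thus $(1-\gamma)\dot\Delta$ is the projection of $\Delta$ on that space. Therefore

$$\beta=\frac{R^2\sigma^2}{1-\gamma},\qquad\sigma^2+\gamma\beta=\frac{\sigma^2(1-\gamma+\gamma R^2)}{1-\gamma}>0,$$

which proves a.

For b, note that $t\Delta^*=\gamma\Delta-tH$. The two tilted laws therefore coincide, and $H^*=(1-t)H$. It follows that $\mu^*=I-\mu$ and $I^*=I$. As $t$ and $\gamma$ have opposite signs, $\zeta^*=-\zeta$. Since $d\gamma/dt=-(1-\gamma)^2$,

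$$\frac{d\Delta^*}{dt}=-(1-\gamma)^2\big[\Delta-\mu-(1-\gamma)\dot\Delta\big].$$

The bracket is the regression residual, with mean $0$ and variance $(1-R^2)\sigma^2$. Hence $\sigma^{*2}=(1-\gamma)^2\sigma^2$ and

$$\beta^*=(1-\gamma)^3(1-R^2)\sigma^2,\qquad\sigma^{*2}+t\beta^*=(1-\gamma)^2\sigma^2(1-\gamma+\gamma R^2)>0.$$

The ratio of these two expressions is $1-\rho$. $\square$

**Lemma 2.** *Given a stationary family on $\Gamma$, a compact interval $J\subset\Gamma$ and $B>0$, there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let finitely many points $\gamma_i\in J$ have weights $c_i\ge0$ with $\sum c_i\le1$. Then there is a policy with $X_0=1$, using only convex combinations of the vectors $e^{\Delta_\gamma}$, such that for every $i$,*

$$q_{X_n}(s_n(\gamma))\ge C^{-1}(\sqrt n\,c_i)^{\rho(\gamma_i)}e^{n\mu(\gamma_i)}\qquad\text{whenever }|\gamma-\gamma_i|\le B/n.$$

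**Proof.** We prescribe the quantiles of the log fortune at every stage, and show that they can be maintained with summable errors.

Choose $K=[\gamma_-,\gamma_+]\subset\Gamma$ with $J$ in its interior and $\gamma_\pm\ne0$. Choose a smooth $\psi\ge0$ that vanishes on $J$ and equals $\max_K\rho+2/|\gamma_\pm|+3$ near $\gamma_\pm$. Let $\theta(\gamma)$ satisfy $\theta'=H''/\sigma$.

Let $k_0$ be a large integer, to be fixed independently of $n$ and of the points and weights. We let time run from $k_0$ to $k_1=k_0+n$, and put $N=n+2k_0$. For real $k\in[k_0,k_1]$, define

$$\tau=\frac1k-\frac1N,\qquad d=k^2\tau=\frac{k(N-k)}N,\qquad\delta=\delta_k=d^{-2/5}.$$

Since $\frac12\min(k,N-k)\le d\le\min(k,N-k)$, the $\delta_k$ are uniformly small when $k_0$ is large. Also, summing over integers,

$$\frac{\log k}k=O(\delta^2),\qquad\sum_{k=k_0}^{k_1}\delta_k^3=O(1).\tag{12}$$

In Steps 1 and 2, the constants do not depend on $k_0$, $n$, or the points and weights.

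*Step 1. The prescribed quantiles.* With $\xi$ standard normal, let

$$h_0(\theta)=1+\sum_i\frac{Nc_i}{1+N^2(\theta-\theta(\gamma_i))^2},\qquad h(\tau,\theta)=Eh_0(\theta+\sqrt\tau\,\xi).$$

Then $\partial_\tau h=\frac12\partial_\theta^2h$. We claim that

$$|\partial_\theta^rh|\le C_r(k\delta)^rh\qquad\text{for }r\ge1.\tag{13}$$

We have $\partial_\theta^rh=\tau^{-r/2}E[P_r(\xi)h_0(\theta+\sqrt\tau\xi)]$, where $P_r$ is a Hermite polynomial. Let $Q_r=E[|P_r(\xi)|^{20}h_0(\theta+\sqrt\tau\xi)]$.

If $k\le N/2$, then $Q_r\le C_r(1+\tau^{-1/2})\le C_r'd^2h$, because $h_0-1$ has bounded integral and $h\ge1$. If $k\ge N/2$, then $N^2\tau\le4d$, and we use the inequality

$$h_0(\theta_1)\le2\big(1+N^2(\theta_1-\theta_2)^2\big)h_0(\theta_2).$$

It gives $Q_r\le C_rd\,h_0(\theta)$, and also

$$h(\tau,\theta)\ge h_0(\theta)/(Cd)\qquad\text{for }k\ge N/2.\tag{14}$$

So $Q_r=O(d^2h)$ in both cases. Hölder's inequality yields

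$$|\partial_\theta^rh|\le\tau^{-r/2}h^{19/20}Q_r^{1/20}=O(k^rd^{-r/2+1/10}h),$$

which proves (13).

For $\gamma\in K$, define

$$w=\log h(\tau,\theta(\gamma))-\tfrac12\log k,\qquad\eta=\rho w-\psi\log k,\qquad A_k(\gamma)=k\mu+\eta.\tag{15}$$

The number $A_k(\gamma)$ is the prescribed quantile at level $s_k(\gamma)$. Since $1\le h\le1+2k$, we have $|w|\le\log k$.

Put $\varepsilon=1/(kH'')$ and $D=\varepsilon\partial_\gamma$. Say that a function $f(k,\gamma)$ has *order $j$* if $\partial_\gamma^r\partial_k^if=O(k^r\delta^{j+r+2i})$ for all $r,i\ge0$. Orders add under multiplication, $D$ raises the order by one, and $\partial_k$ raises it by two. Smooth functions of $\gamma$ have order $0$.

By (12), (13) and the heat equation, $\lambda=Dw$ has order $1$, while $\varepsilon$, $\varepsilon\log k$, $\varepsilon w$ and $\partial_kw$ have order $2$. Hence $\nu=D\eta$ has order $1$, and $\nu-\rho\lambda$ has order $2$. Since $\partial_\theta=k\sigma D$, the heat equation also gives

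$$\partial_kw=-\frac1{2k}-\frac{\sigma^2}2(D\lambda+\lambda^2)+O(\delta^3).\tag{16}$$

We have $\partial_\gamma A_k=(1+\nu)/\varepsilon$, and $|\nu|\le1/2$ for large $k_0$. On the interval $A_k(K)$ we may therefore define $F_k$ and $\pi_k$ by

$$F_k(A_k(\gamma))=s_k(\gamma),\qquad\pi_k(A_k(\gamma))=\gamma+b,\qquad\text{where }b=\frac{\sigma^2}{H''}\lambda=(1-\gamma\rho)\lambda.\tag{17}$$

Extend $\pi_k$ continuously by constants outside this interval. For large $k_0$, its values lie in a fixed compact subset of $\Gamma$. At log fortune $y$ we will use the investment with index $\pi_k(y)$, which moves the log fortune to

$$\varphi_\omega(y)=y+\Delta_{\pi_k(y)}(\omega).$$

Primes on $F_k$, $\pi_k$ and $g=-(\log F_k')'$ will mean $\partial_y=(1+\nu)^{-1}D$. By (10), $F_k'$ equals $e^{-kI}a^{-1/2}(1+\nu)^{-1}$ times a factor depending only on $k$. Thus

$$(1+\nu)g=\gamma+\frac{\varepsilon a'}{2a}+\frac{D\nu}{1+\nu}.$$

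Writing $u=g-\gamma$, we obtain, with errors $O(\delta^3)$,

$$u=-\gamma\nu+\gamma\nu^2+\frac{\varepsilon a'}{2a}+D\nu,\qquad g'=\varepsilon-\gamma D\nu,\qquad\pi_k'=\varepsilon+Db.\tag{18}$$

Moreover, $g''$ and $\pi_k''$ are $O(\delta^3)$. Since $\pi_k'=O(\delta^2)$, each $\varphi_\omega$ is an increasing bijection of the line when $k_0$ is large.

*Step 2. One stage of play.* We claim that there are constants $B_1$ and $C_1$ for which the following holds when $k_0$ is large. If $k+1\le k_1$, and $\hat\gamma\in K$ is at distance at least $B_1/k$ from the ends of $K$, then

$$EF_k\big(\varphi_\omega^{-1}(A_{k+1}(\hat\gamma)-C_1\delta^3)\big)\le s_{k+1}(\hat\gamma).\tag{19}$$

Define $\gamma$ by $s_k(\gamma)=s_{k+1}(\hat\gamma)$, so that $\gamma-\hat\gamma=O(1/k)$. Put $y_0=A_k(\gamma)$, and evaluate all coefficients at $(k,\gamma)$. Only arguments of $F_k$ within a bounded distance of $y_0$ will occur, and these lie in $A_k(K)$ if $B_1$ is large.

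We compare two increments of the quantile. The required increment is $S^*=A_{k+1}(\hat\gamma)-y_0$. The actual increment $S$ is defined by

$$EF_k\big(\varphi_\omega^{-1}(y_0+S)\big)=F_k(y_0).\tag{20}$$

Since the $\Delta$'s are bounded, the intermediate value theorem gives a bounded solution $S$. By monotonicity, it suffices to prove $S\ge S^*-C_1\delta^3$.

First consider $S^*$. By (10), differentiation in $k$ along a curve on which $\sqrt k\,\zeta(\gamma)$ is constant is the operator $\mathcal D=\partial_k-\gamma aD$. We find

$$\mathcal DA=G-\gamma a\nu+\partial_k\eta,\qquad\mathcal D^2A=-\gamma a^2\varepsilon+\gamma^2a^2D\nu+O(\delta^3),\qquad\mathcal D^3A=O(\delta^3).$$

As $\delta$ changes by a bounded factor on $[k,k+1]$, Taylor's formula gives

$$S^*=G-\gamma a\nu+\partial_k\eta-\tfrac12\gamma a^2\varepsilon+\tfrac12\gamma^2a^2D\nu+O(\delta^3).\tag{21}$$

Now consider $S$. Put $Y=\varphi_\omega^{-1}(y_0+S)-y_0$, so that $Y=S-\Delta_{\pi_k(y_0+Y)}$. For bounded $v$,

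$$F_k'(y_0+v)/F_k'(y_0)=\exp\big(-gv-\tfrac12g'v^2+O(\delta^3)\big).$$

Hence (20) implies

$$E\int_0^Ye^{-\gamma v}\big[1-uv+\tfrac12(u^2-g')v^2\big]\,dv=O(\delta^3).\tag{22}$$

Let $Z=G-\Delta_\gamma$ and $M_r=E\int_0^Zv^re^{-\gamma v}dv$. The density of the tilted law is $e^{-\gamma Z}$, so $M_0=0$. Integration by parts gives $E_\gamma Z^r=rM_{r-1}-\gamma M_r$ for $r\ge1$. Since $E_\gamma Z=-\gamma a$, we obtain, using (9) and (10) for the last identity,

$$M_1=a,\qquad\gamma(M_2+\gamma a^2)=2a-\sigma^2,\qquad a'+M_2+\gamma a^2=\beta.\tag{23}$$

To leading order, (22) says that $E\int_0^{S-\Delta_\gamma}e^{-\gamma v}dv=O(\delta)$. This expression vanishes at $S=G$, and its derivative in $S$ is bounded away from zero. So $S_1=S-G$ is $O(\delta)$. Expanding $\Delta_{\pi_k(y_0+Y)}$ now gives $Y=Z+Y_1$, where

$$Y_1=S_1-(b+\pi_k'Z)\dot\Delta-\tfrac12b^2\ddot\Delta+O(\delta^3).$$

Splitting the integral in (22) at $Z$, we get

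$$-au+\tfrac12(u^2-g')M_2+E_\gamma\big[Y_1-uZY_1-\tfrac12\gamma Y_1^2\big]=O(\delta^3).$$

Use $E_\gamma\dot\Delta=0$, $E_\gamma[Z\dot\Delta]=-\beta$, and the last identity of (9). The expectation then equals

$$S_1+\gamma auS_1-\tfrac12\gamma S_1^2+\beta\big(\pi_k'+\tfrac12b^2-ub\big)+O(\delta^3).$$

It follows first that $S_1=au+O(\delta^2)$, and then that

$$S=G+au-\tfrac12(M_2+\gamma a^2)u^2+\tfrac12M_2g'-\beta\big(\pi_k'+\tfrac12b^2-ub\big)+O(\delta^3).\tag{24}$$

Insert (18) into (24) and subtract (21). The terms $G-\gamma a\nu$ cancel. By (23), the coefficients of $\varepsilon$, $\nu^2$ and $D\nu$ are, respectively,

$$\begin{aligned}\tfrac12(a'+M_2+\gamma a^2)-\beta&=-\tfrac12\beta,\\ \gamma a-\tfrac12\gamma^2(M_2+\gamma a^2)&=\tfrac12\gamma\sigma^2,\\ a-\tfrac12\gamma(M_2+\gamma a^2)&=\tfrac12\sigma^2.\end{aligned}$$

Therefore

$$S-S^*=-\tfrac12\beta\varepsilon+\tfrac12\sigma^2(\gamma\nu^2+D\nu)-\beta\big(Db+\tfrac12b^2+\gamma\nu b\big)-\partial_k\eta+O(\delta^3).$$

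Within this error we may replace $\nu$ by $\rho\lambda$, $D\nu$ by $\rho D\lambda$, and $Db$ by $(1-\gamma\rho)D\lambda$. Since $\beta\varepsilon=\rho/k$ and $\beta(1-\gamma\rho)=\rho\sigma^2$, this gives

$$S-S^*=-\frac\rho{2k}-\frac{\rho\sigma^2}2(D\lambda+\lambda^2)-\partial_k\eta+O(\delta^3).$$

By (15) and (16), the right side is $\psi/k+O(\delta^3)$. As $\psi\ge0$, (19) follows.

*Step 3. The ends of $K$.* Let $\gamma_*$ be either end, and let $W_k$ be a sum of $k$ independent copies of $\Delta_{\gamma_*}$. We claim that for large $k$,

$$P\big(W_k-2\log k<A_k(\gamma)\big)\le s_k(\gamma)\qquad\text{if }\gamma\in K,\ |\gamma-\gamma_*|\le2B_1/k.\tag{25}$$

By the choice of $\psi$ and the bound $|w|\le\log k$, the event in (25) implies

$$W_k-k\mu(\gamma_*)<-(2/|\gamma_*|)\log k.$$

Also, $\min(s_k(\gamma),1-s_k(\gamma))$ has order $k^{-1/2}e^{-kI(\gamma_*)}$. If $\gamma_*<0$, Chernoff's inequality bounds the probability by $k^{-2}e^{-kI(\gamma_*)}$, which suffices.

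If $\gamma_*>0$, consider the event

$$-2\log k\le\gamma_*(W_k-k\mu(\gamma_*))\le-\log k.$$

By the Berry-Esseen theorem, its probability under the tilted law exceeds $k^{-1/2}$ for large $k$. Its true probability is then at least $k^{1/2}e^{-kI(\gamma_*)}$, which exceeds $1-s_k(\gamma)$. It is disjoint from the event in (25), so the claim holds.

*Step 4. The policy.* Fix $k_0$ large enough for the preceding steps. From now on constants may depend on it. Let $W_k^\pm$ be the random walks with steps $\Delta_{\gamma_\pm}$, driven by the actual outcomes and started at time $k_0$ from $k_0\max_\omega|\Delta_{\gamma_\pm}(\omega)|$. They are stochastically at least as large as the sums in Step 3. Put $\ell_{k_0}=A_{k_0}(\gamma_+)$ and, with $\omega$ the next outcome,

$$\ell_{k+1}=\max\big\{\varphi_\omega(\ell_k)+C_1\delta_k^3,\ \ W_{k+1}^+-2\log(k+1),\ \ W_{k+1}^--2\log(k+1)\big\}.$$

We show by induction that

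$$P(\ell_k<A_k(\gamma))\le s_k(\gamma)\qquad\text{for }\gamma\in K,\ k_0\le k\le k_1.\tag{26}$$

At $k_0$ the left side is zero. Assume (26) at time $k$. Away from the ends of $K$, it follows at time $k+1$ from (19), because $\omega$ is independent of $\ell_k$ and $\varphi_\omega$ is increasing. Near the ends it follows from (25).

It remains to finance $e^{\ell_k}$. Let $\Lambda_k=\exp\big(C_1\sum_{j=k}^{k_1-1}\delta_j^3\big)$, which is bounded by (12), and put

$$\hat X_k=\Lambda_ke^{\ell_k}+\Lambda_{k_0}\Big(\sum_{j>k}j^{-2}\Big)e^{W_k^+}+\Lambda_{k_0}\Big(\sum_{j>k}j^{-2}\Big)e^{W_k^-}.$$

Placing these three amounts in the investments with indices $\pi_k(\ell_k)$, $\gamma_+$ and $\gamma_-$ returns at least $\hat X_{k+1}$. The investor divides his fortune in these proportions. Starting from $1$, he ends with at least $e^{\ell_{k_1}}/\hat X_{k_0}$, and $\hat X_{k_0}$ is bounded by a constant.

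Finally, let $|\gamma-\gamma_i|\le B/n$ with $n$ large. Then $s_n(\gamma)=s_{k_1}(\hat\gamma)$ for some $\hat\gamma\in K$ with $\hat\gamma-\gamma_i=O(1/n)$. Since $\partial_\gamma A_{k_1}=O(n)$ and $\psi(\gamma_i)=0$, (26) gives

$$\log q_{X_n}(s_n(\gamma))\ge A_{k_1}(\gamma_i)-O(1)=n\mu(\gamma_i)+\rho(\gamma_i)w(k_1,\gamma_i)-O(1).$$

At time $k_1$ we have $d\le k_0$, so (14) gives $e^{w(k_1,\gamma_i)}\ge\sqrt n\,c_i/C$. Since $\rho\ge0$, the lemma follows. $\square$

**Proof of Theorem 1.**

For bounded $n$, all fortunes are bounded above, and the fortune under a myopic policy is bounded away from zero. Both parts then hold, with equal stakes in B. So let $n$ be large. Part A follows from Lemmas 1a and 2.

For B, fix a policy, and let $\boldsymbol c$ be any stake vector. Apply Lemma 2 to the family $\Delta_t^*$, with weight $c_i$ at $t_i=\gamma_i/(\gamma_i-1)$. Run the resulting policy on the same outcomes as the investor's, and call its fortune $L_n$. By Lemma 1c, the product of the two fortunes is a supermartingale, so $E[X_nL_n]\le1$.

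Define $\gamma_{n+1}$ and $s_{n+1}$ by the formulas of Section 2.2. By Lemmas 1b and 2,

$$q_{L_n}(1-s)\ge C^{-1}(\sqrt n\,c_i)^{1-\rho_i}e^{n(I(\gamma_i)-\mu(\gamma_i))}\qquad\text{for }s_i\le s\le s_{i+1}.$$

By (5) and (10), uniformly in $i$,

$$s_{i+1}-s_i\asymp n^{-1/2}e^{-nI(\gamma_i)}.\tag{27}$$

The Hardy-Littlewood rearrangement inequality states that

$$E[X_nL_n]\ge\int_0^1q_{X_n}(s)\,q_{L_n}(1-s)\,ds.$$

The integrand is nonnegative. Keeping only the range $[s_0,s_{n+1}]$, and writing $x_i=q_{X_n}(s_i)/z_i$, we obtain

$$\sum_{i=0}^nx_ic_i^{1-\rho_i}\le C_2\qquad\text{for every stake vector }\boldsymbol c.\tag{28}$$

Taking $\boldsymbol c$ to be a unit vector shows that $x_i\le C_2$. This settles the indices with $\rho_i=0$, and we give them stake zero. If the remaining $x_i$ all vanish, we are done. Otherwise put $c_i=(x_i/x)^{1/\rho_i}$ for the remaining indices, with $x>0$ chosen to make $\sum c_i=1$. For these indices $x_i=xc_i^{\rho_i}$, and (28) gives $x\le C_2$. This proves B. $\square$

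### 4.2 Proof of Theorem 2.

For bounded $n$, both values lie between $U(x/C')$ and $U(C'x)$ for a constant $C'$, which suffices. So let $n$ be large. All estimates below are uniform in $U$ and $x$. The task is to control the two tails not covered by Theorem 1.

Put $f(y)=yU'(y)$. By (8), the derivative of $\log f$ with respect to $\log y$ lies in $[g_-,g_+]$. Hence, for a constant $\kappa>0$,

$$U(2y)-U(y)\ge\kappa f(y),\qquad U(y)-U(y/2)\ge\kappa f(y).\tag{29}$$

Integrating $f(v)/v$ also gives, for all $y,\bar y>0$,

$$(U(y)-U(\bar y))^+\le\frac{f(\bar y)}{\gamma_R}\Big(\frac y{\bar y}\Big)^{\gamma_R},\qquad(U(\bar y)-U(y))^+\le\frac{f(\bar y)}{|\gamma_L|}\Big(\frac y{\bar y}\Big)^{\gamma_L}.\tag{30}$$

Consider payoffs $y_i=C_3xz_i\tilde c_i^{\rho_i}$, where $C_3$ is a fixed constant and $\tilde{\boldsymbol c}$ is as in (7). Then $y_i=xe^{n\mu(\gamma_i)+O(\log n)}$. Put $\bar f=\sum p_if(y_i)$. We claim that, for some $\kappa'>0$,

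$$f(y_n)e^{-nI(\gamma_R)}+f(y_0)e^{-nI(\gamma_L)}\le e^{-\kappa'n}\bar f.\tag{31}$$

Choose $j$ with $\gamma_j=g_++O(1/n)$. Then $y_n\ge y_j$, so $f(y_n)\le f(y_j)(y_n/y_j)^{g_+}$. By (9) and (27),

$$f(y_n)e^{-nI(\gamma_R)}\le p_jf(y_j)\exp\Big\{-n\int_{g_+}^{\gamma_R}(\gamma-g_+)H''(\gamma)\,d\gamma+O(\log n)\Big\}.$$

Similarly, with $\gamma_j=g_-+O(1/n)$, we have $f(y_0)\le f(y_j)(y_0/y_j)^{g_-}$. This bounds the second term of (31) in the same way, with the integral $\int_{\gamma_L}^{g_-}(g_--\gamma)H''d\gamma$. Both integrals are positive, so (31) holds.

*Upper bound.* Take any policy with $X_0=x$. By Theorem 1B and (7), we can choose $\tilde{\boldsymbol c}$ and a fixed $C_3$ so that $q_{X_n}(s_{i+1})\le y_i$ for $i<n$. Integration over quantiles gives

$$EU(X_n)\le\sum p_iU(y_i)+E(U(X_n)-U(y_n))^+.$$

Since $\gamma_R>0$, the optimality of $V_{\gamma_R}$ at each stage gives $EX_n^{\gamma_R}\le x^{\gamma_R}e^{nH(\gamma_R)}$. By (30), the last term is therefore at most $f(y_n)e^{-nI(\gamma_R)+O(\log n)}$. By (31), this is at most $\kappa\bar f$. Now (29) gives

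$$EU(X_n)\le\sum p_iU(2y_i)\le r_n(2C_3x).$$

*Lower bound.* Let $\boldsymbol c$ attain $r_n(x)$, and take $C_3=8$, so that $y_i/2\ge xz_ic_i^{\rho_i}$. With $C$ from Theorem 1, invest $8Cx$ in the policy of Theorem 1A for $\tilde{\boldsymbol c}$. Invest a further amount $x$ in the myopic policy $V_{\gamma_L}$. The total fortune satisfies $q_{X_n}(s_i)\ge y_i$ for all $i$, and so

$$EU(X_n)\ge\sum p_iU(y_i)-E(U(y_0)-U(X_n))^+.$$

Since $\gamma_L<0$, the second investment ensures that $EX_n^{\gamma_L}\le x^{\gamma_L}e^{nH(\gamma_L)}$. By (30) and (31), the subtracted term is at most $\kappa\bar f$. By (29),

$$v_n((8C+1)x)\ge\sum p_iU(y_i/2)\ge r_n(x).$$

Both $v_n$ and $r_n$ are increasing, so the two bounds together prove the theorem. $\square$
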